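# Power envelopes of valid conditional independence tests with application to Conditional Permutation and Randomisation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence of discrete variables $X$ and $Y$ given $Z$ can be tested exactly by Conditional Permutation (CP), or by Conditional Randomisation (CR) if a model for $X$ given $Z$ is trusted. We ask whether one can do better than CP without trusting any model. For local alternatives with many small strata, we determine the limiting power envelope of all tests that keep their level in finite samples. Relative to CR, the CP scheme loses one observation per stratum. For tests valid given the sizes of the strata, the unavoidable loss in a stratum of size $m$ is only $m/(2m-1)$, and an explicit correction of the Cochran–Mantel–Haenszel statistic attains it. We also find the maximin power when the margins of the alternative are known only approximately, and the sharp threshold of inaccuracy at which CP becomes optimal. For an independent sample, we show that conditioning on the sizes of the strata itself costs power, and that knowing the law of $Z$ increases power further. For very sparse binary tables with uniform margins, the efficiencies of CP tests, conditionally valid tests, all valid tests and tests relying on the law of $Z$ are in the limiting ratio $1:4/3:2:4$.

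## 1 Introduction

In variable selection and in the learning of graphical models, the hypothesis $X\perp\!\!\!\perp Y\mid Z$ is often tested with a vector $Z$ that splits the sample into many small strata. The chi-square approximation is then unreliable, and resampling is used instead. The CR scheme [3] redraws $X$ from $P_{X|Z}$, so its level depends on that law being correct. The CP scheme permutes $X$ within the strata and needs no such assumption.

Łazecka, Kołodziejek and Mielniczuk [8] proved that, for a fixed table, both schemes give the same limit law for the empirical Conditional Mutual Information. In their simulations, knowledge of $P_{X|Z}$ helped only in the sparsest tables. They checked levels at the Kullback–Leibler projection of each alternative onto the null hypothesis.

Their comparison suggests a question. *Is the power lost by CP the price of not trusting $P_{X|Z}$, or is part of it due to permuting?* A model that is not trusted may still be used to build a test, provided that the level holds when the model is wrong.

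Earlier results might suggest that nothing is gained in this way. CP tests attain the optimal order of sample size for binary $X$ and $Y$ [4, 7]. Conditional scores are efficient when the parameters of the strata follow a sufficiently rich mixing law [10, 14]. The gains of unconditional tests for a single table [2] come from discreteness and vanish in the limit.

The most powerful tests within the permutation and CR classes are known [9, 6]. Chen, Hore and Barber [1] compare local permutation tests with an oracle test calibrated under a single null law. The closest work to ours is that of Hao and Grünwald [5] on e-values. For Gaussian location families they show that conditioning costs exactly one observation. Using a locally spread prior on the null, they also show that conditioning is optimal when the covariance matrix of the sufficient statistic under the alternative dominates the null one. In our problem the difference of these matrices is indefinite. To our knowledge, the power envelope of all valid tests has not been determined in the sparse regime.

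In this paper we (i) construct an exactly valid test that is asymptotically more powerful than every CP test; (ii) prove that it is asymptotically maximin among tests valid given the sizes of the strata, for any small tolerance on the margins of the alternative; (iii) find the envelopes for an independent sample, with the law of $Z$ unknown or known.

We use two classical tools, least favourable mixtures [11] and projection onto a convex tangent cone [13, 15]. As a by-product, we find that the Kullback–Leibler projection is not least favourable in sparse tables. Null laws whose margins fluctuate together from stratum to stratum are harder to reject.

## 2 Preliminaries

Let $X,Y,Z$ take $I,J,K$ values, where $I,J\ge2$ are fixed and $K$ may grow. The sample is $(\mathbf X,\mathbf Y,\mathbf Z)=(X_i,Y_i,Z_i)_{i=1}^n$, and $n_z$ is the size of the stratum $\{i:Z_i=z\}$. We write CI for conditional independence. We fix $\alpha\in(0,1/2)$ and put
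$$\zeta_\alpha=\Phi^{-1}(1-\alpha),\qquad G(\Lambda)=\Phi(\sqrt\Lambda-\zeta_\alpha).$$

Let $p(x,y,z)>0$ be the alternative of interest. A test is a function $\varphi$ of the sample with values in $[0,1]$. As usual for power envelopes, every test may be tuned to $p$. The following classes differ only in the requirement on the level.

- **CP:** for every sample, the average of $\varphi$ over the permutations of $\mathbf X$ within the strata is at most $\alpha$.
- **CV** (conditionally valid): $E_q(\varphi\mid\mathbf Z)\le\alpha$ for every $q$ satisfying CI.
- **UV** (unconditionally valid): $E_q\varphi\le\alpha$ for every $q$ satisfying CI.
- **KZ** (known law of $Z$): $E_q\varphi\le\alpha$ for every $q$ satisfying CI with $q(z)\equiv p(z)$.
- **CR:** for every $(\mathbf Y,\mathbf Z)$, the mean of $\varphi$ is at most $\alpha$ when the $X_i$ are drawn independently from $p(\cdot\mid Z_i)$.

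Thus $\mathrm{CP}\subset\mathrm{CV}\subset\mathrm{UV}\subset\mathrm{KZ}$. After averaging over the resamples, the exact tests of [8] belong to CP and CR, for any statistic and any number of resamples. We allow null laws with zero cells, which by continuity does not change the classes.

Fix a stratum of size $m=n_z$. We drop the index $z$ when no confusion can arise. Let $r(x,y)=p(x\mid z)p(y\mid z)$ be the Kullback–Leibler projection in this stratum, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(r)$. The singular value decomposition gives
$$h(x,y):=\frac{p(x,y\mid z)}{r(x,y)}-1=\sum_{k=1}^{d}\rho_kf_k(x)g_k(y),\qquad \delta^2:=\|h\|^2=\sum_{k=1}^d\rho_k^2. \tag{1}$$
Here $d=\min(I,J)-1$, the numbers $\rho_1\ge\dots\ge\rho_d\ge0$ are the canonical correlations, and $(f_k)_{k<I}$, $(g_k)_{k<J}$ are orthonormal bases of the centred functions of $x$ and of $y$. Sums over $k$ always run from $1$ to $d$. Near independence, $\delta^2$ is approximately twice the mutual information in the stratum.

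Write $f_{ki}=f_k(X_i)$ and $g_{ki}=g_k(Y_i)$. Summing over the stratum, define
$$H_k=\sum_if_{ki}g_{ki},\qquad H_k^\pm=\sum_{i<j}(f_{ki}\pm g_{ki})(f_{kj}\pm g_{kj}).$$
The $H_k^\pm$ are overdispersion scores of the type considered in [12]. Let $R_z=r^{\otimes m}$, and denote the norm of $L^2(R_z)$ by $\|\cdot\|_R$. The functions $f_k\pm g_k$ are centred and orthogonal, with squared norm $2$. Hence the $3d$ statistics above are centred and orthogonal under $R_z$, and
$$\|H_k\|_R^2=m,\qquad \|H_k^\pm\|_R^2=2m(m-1). \tag{2}$$

Now let the observations in the stratum follow any law under which $f_k(X)$ and $g_k(Y)$ have means $\mu_k,\nu_k$ and covariance $\kappa_k$. Then
$$EH_k=m(\kappa_k+\mu_k\nu_k),\qquad EH_k^\pm=\binom m2(\mu_k\pm\nu_k)^2. \tag{3}$$
Finally, the contribution of the stratum to the Cochran–Mantel–Haenszel statistic with scores $f_k,g_k$ is
$$\Gamma_k:=\sum_i(f_{ki}-\bar f_k)(g_{ki}-\bar g_k)=\Big(1-\frac1m\Big)H_k-\frac{H_k^+-H_k^-}{2m}. \tag{4}$$

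## 3 Tests valid given the sizes of the strata

In this section $\mathbf Z$ is fixed and empty strata are discarded. We first define the test and prove its validity, and then show that it is optimal.

### 3.1 Corrected covariance test

Choose numbers $\tau_z\ge0$, which express how far the margins of the true alternative may be from those of $p$. In each stratum put
$$v_k=\min\Big(\tau^2,\frac{\rho_k}{2m}\Big),\qquad u_k=\frac{\rho_k-v_k}{2m-1},$$
$$S_z=\sum_k\big\{(\rho_k-u_k-v_k)H_k-u_kH_k^++v_kH_k^-\big\}. \tag{5}$$
We have $\rho_k-u_k-v_k=(2m-2)u_k$ and $u_k-v_k=(\rho_k-2mv_k)/(2m-1)\ge0$. Therefore (3) and (2) give
$$ES_z=m(m-1)\sum_k\Big\{2u_k\kappa_k-\tfrac12(u_k-v_k)(\mu_k-\nu_k)^2\Big\}, \tag{6}$$
$$\|S_z\|_R^2=2m(m-1)\sum_k\big\{(2m-1)u_k^2+v_k^2\big\}=(m-1)\sum_k\Big\{\rho_k^2+\frac{(\rho_k-2mv_k)^2}{2m-1}\Big\}. \tag{7}$$

**Algorithm 1** (Corrected covariance test)

*Input:* the sample, the working law $p$ and the tolerances $\tau_z$.

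1. Compute $S=\sum_zS_z$ and $V=\sum_zS_z^2$.
2. Take $M>0$ bounding all possible values of all $|S_z|$, and put $\varepsilon=\min(\sqrt M,\alpha/4)$.
3. Reject CI if
$$S>\zeta_{\alpha-2\varepsilon}\Big(\sqrt V+\frac M{\sqrt\varepsilon}\Big)+\frac{2M}{\varepsilon\sqrt\alpha}. \tag{8}$$

As $M\to0$, the rule reduces to $S>\zeta_\alpha\sqrt V$. The remaining terms secure the level in finite samples, by the following lemma, which is proved in the Appendix.

**Lemma 1.** *Let $S_z$ be any independent random variables with $|S_z|\le M$.*

*(i) If $ES_z\le0$ for all $z$, then (8) has probability at most $\alpha$.*

*(ii) Suppose that $M\to0$, that $\operatorname{Var}S$ and $EV$ both tend to $\Lambda\in(0,\infty)$, and that $\liminf ES\ge\Lambda$. Then (8) has probability at least $G(\Lambda)-o(1)$.*

**Theorem 2** (Validity). *For all sizes $n_z$, every working law $p$ and all tolerances, the test of Algorithm 1 belongs to CV.*

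*Proof.* Under CI the strata are independent and all $\kappa_k$ vanish. By (6), $ES_z\le0$ whatever the true margins are, so Lemma 1(i) applies. ∎

**Remark 1.** For $\tau=0$, formula (4) gives
$$S_z=\frac{2m}{2m-1}\sum_k\rho_k\Big(\Gamma_k-\frac{H_k^-}{2m}\Big).$$
Thus $H_k^-$ acts as a one-sided control variate. It is positively correlated with $\Gamma_k$ under $R_z$, so subtracting it reduces the variance. Its mean is zero under $p$ and is never negative, so the subtraction neither reduces the signal nor creates a false one.

### 3.2 Power envelopes

All quantities may now depend on $n$. We consider local alternatives satisfying the following condition.

**(A)** The probabilities $p(x\mid z)$ and $p(y\mid z)$ are bounded away from zero, $\max_zn_z^2\delta_z\to0$ and $\max_zn_z\tau_z\to0$. Moreover, $\sum_zn_z\delta_z^2$ is bounded and $\sum_z(n_z-1)\delta_z^2$ is bounded away from zero.

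Let $\mathcal A(\tau)$ consist of the conditional laws $q$ such that, in every stratum,
$$q(x,y\mid z)-q(x\mid z)q(y\mid z)=p(x,y\mid z)-p(x\mid z)p(y\mid z),$$
and the means under $q$ of all basis functions $f_k(X)$, $g_k(Y)$ lie in $[-\tau_z,\tau_z]$. These laws have the dependence of $p$ and approximately its margins. In particular, $\mathcal A(0)=\{p\}$.

**Theorem 3.** *Under (A),*
$$\sup_{\varphi\in\mathrm{CV}}\ \inf_{q\in\mathcal A(\tau)}E_q\varphi=G(\Lambda_{CV}(\tau))+o(1),$$
*where*
$$\Lambda_{CV}(\tau)=\sum_z(n_z-1)\Big\{\delta_z^2+\frac1{2n_z-1}\sum_k(\rho_{zk}-2n_z\tau_z^2)_+^2\Big\}. \tag{9}$$
*Algorithm 1, with the smallest admissible $M$, attains this value. For the two resampling schemes,*
$$\sup_{\varphi\in\mathrm{CP}}\ \inf_{q\in\mathcal A(\tau)}E_q\varphi=G(\Lambda_{CP})+o(1),\qquad \sup_{\varphi\in\mathrm{CR}}E_p\varphi=G(\Lambda_{CR})+o(1),$$
*where $\Lambda_{CP}=\sum_z(n_z-1)\delta_z^2$ and $\Lambda_{CR}=\sum_zn_z\delta_z^2$.*

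The statements on CP and CR are the expected local forms of the results of [9, 6] and are included for comparison. The upper bounds use a standard consequence of local asymptotic normality, which is also proved in the Appendix.

**Lemma 4.** *Let $R=\bigotimes R_z$, $P=\bigotimes(1+A_z)R_z$ and $Q=\bigotimes(1+B_z)R_z$ be probability measures. Suppose that $\sum_z(\|A_z\|_R^2+\|B_z\|_R^2)$ is bounded, that $\sum_zE_RA_z^2\mathbb I(|A_z|>\eta)\to0$ for every $\eta>0$, and that the same Lindeberg condition holds for $(B_z)$. Then, uniformly over tests with $E_Q\varphi\le\alpha$,*
$$E_P\varphi\le G\Big(\sum_z\|A_z-B_z\|_R^2\Big)+o(1).$$

We call an array *negligible* if the sum of its squared norms tends to zero. Negligible terms may be ignored both in checking the conditions of Lemma 4 and in evaluating its bound.

*Proof of Theorem 3.* By passing to subsequences, we may assume that the three quantities $\Lambda$ converge. The functions $f_k,g_k$ are uniformly bounded by (A). Below, $C$ denotes constants independent of $n$ and $z$.

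*Attainment in CV.* Take any sequence $q\in\mathcal A(\tau)$. Then $\kappa_k=\rho_k$ and $(\mu_k-\nu_k)^2\le4\tau^2$. Also $u_k=v_k$ unless $v_k=\tau^2$. Using (6), (7) and $\rho_k=(2m-1)u_k+v_k$, we obtain
$$E_qS_z\ge2m(m-1)\sum_k\{u_k\rho_k-(u_k-v_k)v_k\}=\|S_z\|_R^2.$$
Since $\rho_k-2mv_k=(\rho_k-2m\tau^2)_+$, the right-hand sides sum to $\Lambda_{CV}(\tau)$.

The density of a whole stratum under $q$ with respect to $R_z$ is $1+O(m(\tau+\delta))=1+o(1)$, uniformly in the stratum and the data. Hence
$$E_qS_z^2=(1+o(1))\|S_z\|_R^2,\qquad |E_qS_z|=o(1)\|S_z\|_R.$$
So $\operatorname{Var}_qS$ and $E_qV$ both equal $\Lambda_{CV}(\tau)+o(1)$. Finally, $u_k,v_k\le\rho_k/m$ gives $M\le C\max_zn_z\delta_z\to0$, and Lemma 1(ii) applies.

*Upper bound in CV.* Let $\omega_1,\dots,\omega_d$ be independent uniform signs. Consider the following densities with respect to $r$, which are positive for large $n$:
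$$1+a=\Big(1+\sum_k\omega_k\sqrt{v_k}\,f_k\Big)\Big(1-\sum_k\omega_k\sqrt{v_k}\,g_k\Big)+h,$$
$$1+b=\Big(1+\sum_k\omega_k\sqrt{u_k}\,f_k\Big)\Big(1+\sum_k\omega_k\sqrt{u_k}\,g_k\Big). \tag{10}$$
The first meets the conditions defining $\mathcal A(\tau)$, and the second makes $X$ and $Y$ independent. Drawing the signs independently in each stratum, we obtain a mixture $P=\bigotimes(1+A_z)R_z$ of alternatives and a mixture $Q=\bigotimes(1+B_z)R_z$ of null laws. Every $\varphi\in\mathrm{CV}$ satisfies $E_Q\varphi\le\alpha$ and $\inf_{\mathcal A(\tau)}E_q\varphi\le E_P\varphi$.

Expanding the product over the observations gives
$$A_z=\sum_{T\ne\emptyset}E_\omega\prod_{i\in T}a(X_i,Y_i),$$
where $T$ runs over subsets of the stratum. The terms are orthogonal under $R_z$, because $a$ is centred under $r$. The part of $a$ that is odd in $\omega$ equals $\sum_k\omega_k\sqrt{v_k}(f_k-g_k)$, and the even part has norm at most $C\delta$. Consequently $\|a\|^2\le C\delta$, and
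$$E_\omega a=\sum_k(\rho_k-v_k)f_kg_k,\qquad E_\omega(a\otimes a)=\sum_kv_k(f_k-g_k)^{\otimes2}+O(\delta^2).$$
The terms with $|T|\ge3$ have total squared norm at most $\sum_{j\ge3}(Cm\delta)^j/j!=O(m^3\delta^3)$. The same calculation applies to $b$. Thus
$$A_z=\sum_k\{(\rho_k-v_k)H_k+v_kH_k^-\}+A_z',\qquad B_z=\sum_ku_k(H_k+H_k^+)+B_z', \tag{11}$$
where $\|A_z'\|_R^2+\|B_z'\|_R^2\le C(m^2\delta)\,m\delta^2$.

By (A) the remainders are negligible. The leading terms are bounded by $Cm\delta$ and have squared norms at most $Cm\delta^2$. Their difference is exactly $S_z$. Lemma 4 and (7) now give the upper bound $G(\Lambda_{CV}(\tau))+o(1)$.

*Upper bounds in CR and CP.* Let $P$ now be the law of the sample under $p$. The expansion above with $v_k=0$ gives $A_z=\sum_k\rho_kH_k$ up to negligible terms. A CR test has level $\alpha$ under $R=\bigotimes R_z$, so Lemma 4 with $B_z=0$ gives the bound $G(\Lambda_{CR})+o(1)$.

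A CP test has level $\alpha$ under the law obtained from $P$ by permuting $\mathbf X$ at random within the strata. For this law, $B_z$ is the permutation average of $A_z$. Averaging is a contraction in both $L^2(R_z)$ and the supremum norm, and it maps $H_k$ to $m\bar f_k\bar g_k$. Hence $A_z-B_z=\sum_k\rho_k\Gamma_k$ up to negligible terms. By (2) and (4), this sum has squared norm $(m-1)\delta^2$. Since $p\in\mathcal A(\tau)$, the bound for CP follows.

*Attainment in CP and CR.* For CP, let $T_z=\sum_k\rho_k\Gamma_k$ and reject when $T=\sum_zT_z$ exceeds its permutation $(1-\alpha)$-quantile. The $T_z$ are uniformly $o(1)$. As in the first step, under any sequence $q\in\mathcal A(\tau)$ the statistic $T$ is asymptotically normal with mean and variance $\Lambda_{CP}$.

Under resampling, the $T_z$ are independent and centred. Their resampling variances are functions of separate strata and are uniformly $o(1)$. By the density bound in the first step, the $q$-expectations of these variances sum to $\Lambda_{CP}+o(1)$. Chebyshev's inequality shows that the resampling variance of $T$ is $\Lambda_{CP}+o_P(1)$. By the Berry–Esseen theorem the quantile is $\zeta_\alpha\sqrt{\Lambda_{CP}}+o_P(1)$, which gives the stated power. For CR, the same argument applies with $T_z=\sum_k\rho_kH_k$ and $q=p$. ∎

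**Remark 2.** For $\tau=0$, formula (9) becomes
$$\Lambda_{CV}(0)=\sum_z\Big(n_z-\frac{n_z}{2n_z-1}\Big)\delta_z^2.$$
Of the one observation lost by CP in a stratum of size $m$, the fraction $(m-1)/(2m-1)$ can therefore be recovered at no risk to the level. For strata of size two, Algorithm 1 asymptotically needs only $3/4$ as many strata as the best CP test. Calibration at the Kullback–Leibler projection alone would give $\Lambda_{CR}$, so that projection is not least favourable. The mixture (10) is asymptotically least favourable.

**Remark 3.** CP is asymptotically maximin in CV if and only if $\Lambda_{CV}(\tau)-\Lambda_{CP}\to0$. A stratum with $n_z\ge2$ contributes to this difference exactly when $\tau_z^2<\rho_{z1}/(2n_z)$. For bounded strata and correlations of order $n^{-1/2}$, the critical accuracy of the working margins is thus of order $n^{-1/4}$.

## 4 Power envelopes for an independent sample

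When the sample is independent and identically distributed, as in [8], a valid test need not be valid given $\mathbf Z$. We now show that this freedom has a first-order effect.

Fix $\lambda>0$, a positive product law $r(x,y)$, and a function $h=\sum_k\rho_kf_kg_k$ with $f_k,g_k$ as in (1) and $\delta=\|h\|>0$. Let $K\to\infty$, $n=\lceil\lambda K\rceil$ and
$$p(x,y,z)=\frac1K\,r(x,y)\Big(1+\frac{h(x,y)}{\sqrt n}\Big). \tag{12}$$
Thus $\lambda$ is the limiting mean size of a stratum, and the canonical correlations are $\rho_k/\sqrt n$. The null laws may still vary arbitrarily between strata. Let $\mathcal N_{UV}$ be the set of functions $c(x,y)$ such that $1+c(x,y)=a(x)b(y)$ for some $a,b\ge0$.

**Theorem 5.** *For each of the five classes, the supremum of the power against (12) tends to $G(e\delta^2)$, where the efficiency $e$ is given by*
$$e_{CP}=1-\frac{1-e^{-\lambda}}\lambda,\qquad e_{CV}=1-\int_0^1e^{-\lambda(1-t^2)}dt,\qquad e_{KZ}=\frac{2\lambda}{1+2\lambda},\qquad e_{CR}=1,$$
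$$e_{UV}=\frac1{\delta^2}\inf_W\Big\{\delta^2-2\int\langle h,c\rangle\,dW(c)+\frac1\lambda\iint\big(e^{\lambda\langle c,c'\rangle}-1\big)\,dW(c)\,dW(c')\Big\}. \tag{13}$$
*The infimum is over finitely supported nonnegative measures $W$ on $\mathcal N_{UV}$.*

The proof uses a Poisson model of one stratum. For a function $c\ge-1$, let $R_c$ be the law of a table of independent Poisson counts $N_{xy}$ with means $\lambda r(x,y)(1+c(x,y))$. From now on $R=R_0$ and $N=\sum N_{xy}$. Put
$$L_c=\frac{dR_c}{dR}=e^{-\lambda\langle c,1\rangle}\prod_{x,y}(1+c(x,y))^{N_{xy}},\qquad \ell_c=\sum_{x,y}c(x,y)\big(N_{xy}-\lambda r(x,y)\big).$$
The second definition applies to any function $c$. The Poisson generating function gives
$$E_RL_cL_{c'}=e^{\lambda\langle c,c'\rangle},\qquad E_RL_c\ell_{c'}=E_R\ell_c\ell_{c'}=\lambda\langle c,c'\rangle, \tag{14}$$
and therefore
$$\|L_c-1-\ell_c\|_R^2=e^{\lambda\|c\|^2}-1-\lambda\|c\|^2. \tag{15}$$

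Let $\mathcal N_{KZ}=\{c\in\mathcal N_{UV}:\langle c,1\rangle=0\}$. For $\bullet\in\{UV,KZ\}$, let $\mathcal K_\bullet$ be the closed convex cone in $L^2(R)$ generated by $\{L_c-1:c\in\mathcal N_\bullet\}$, and let $D_\bullet$ be the distance from $\ell_h$ to $\mathcal K_\bullet$. By (14), formula (13) says that $e_{UV}\delta^2=D_{UV}^2/\lambda$. Taking small constant functions $c$ in (15) shows that $\pm\ell_1\in\mathcal K_{UV}$.

The residual of the projection onto the cone may be unbounded, so it cannot be used directly in an exact test. The next lemma, proved in the Appendix, shows that bounded statistics suffice.

**Lemma 6.** *For every $\gamma>0$ there is a bounded function $s$ of the table such that $E_Rs=0$, $E_{R_c}s\le0$ for all $c\in\mathcal N_\bullet$, and $E_Rs\ell_h=\|s\|_R^2\ge D_\bullet^2-\gamma$.*

*Proof of Theorem 5.* *The classes CP, CV and CR.* Their constraints are imposed separately for each $\mathbf Z$, so each envelope is the expectation of the conditional one. With probability tending to one, $\max_zn_z\le\log n$. For bounded $\psi$, Poisson approximation and the Efron–Stein inequality give $K^{-1}\sum_z\psi(n_z)\to E_R\psi(N)$ in probability. We may thus apply Theorem 3 with $\tau=0$ and $\delta_z=\delta/\sqrt n$, along almost surely convergent subsequences. This yields $e_{CR}=1$, $1-e_{CP}=R(N\ge1)/\lambda$ and
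$$1-e_{CV}=\frac1\lambda E_R\frac N{2N-1}=E_R\frac1{2N+1}=\int_0^1E_R\,t^{2N}dt,$$
as required.

*Upper bound for UV and KZ.* Fix $\lambda'>\lambda$ and a finitely supported $W$ on $\mathcal N_\bullet$. Consider $K$ independent Poisson tables with parameters $c_z$ and with $\lambda'$ in place of $\lambda$. Given a test $\varphi$ of the class, arrange all the points in random order and apply $\varphi$ to the first $n$. Accept if there are fewer than $n$ points.

Given their number, the points form an independent sample from the normalised intensity. If all $c_z\in\mathcal N_\bullet$, this law satisfies CI, and in the case KZ it makes $Z$ uniform. The new test therefore has level $\alpha$. If all $c_z=h/\sqrt n$, its power is $E_p\varphi-o(1)$.

Under the null, let the $c_z$ be independent, equal to $c$ with probability $W(\{c\})/\sqrt n$ and to $0$ with the remaining probability. Lemma 4 applies with $B_z=n^{-1/2}\int(L_c-1)\,dW$ and, by (15), with $A_z=n^{-1/2}\ell_h$ up to negligible terms. The Lindeberg conditions hold because these are fixed square-integrable functions divided by $\sqrt n$. Hence
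$$\limsup E_p\varphi\le G\Big(\lambda^{-1}\Big\|\ell_h-\int(L_c-1)\,dW\Big\|_R^2\Big),$$
with the norm computed at intensity $\lambda'$. By (14) the norm is continuous in $\lambda'$. Letting $\lambda'\downarrow\lambda$ and minimising over $W$ gives the bound $G(D_\bullet^2/\lambda)$.

*Attainment in UV.* If $D_{UV}=0$, the constant test suffices. Otherwise take $s\ne0$ from Lemma 6 and put $\lambda_K=\lambda-K^{-1/3}$. Draw an independent Poisson number $n'$ with mean $K\lambda_K$, and accept if $n'>n$. This has probability $o(1)$. If $n'\le n$, form the tables of the first $n'$ observations and use (8) with $S_z=n^{-1/2}s(\text{table }z)$ and $M=n^{-1/2}\sup|s|$.

To analyse the test, extend the sample to an infinite sequence. The tables of the first $n'$ observations are then independent and Poisson. Under CI their parameters belong to $\mathcal N_{UV}$, so Lemma 1(i) gives level $\alpha$.

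Under (12) their parameter is $c=t-1+th/\sqrt n$, where $t=\lambda_K/\lambda$. Since $\pm\ell_1\in\mathcal K_{UV}$, we have $E_Rs\ell_1=0$. Thus (15) gives
$$E_{R_c}s=t\,n^{-1/2}\|s\|_R^2+O(K^{-2/3}).$$
It follows that $ES$, $\operatorname{Var}S$ and $EV$ all tend to $\|s\|_R^2/\lambda$. We apply Lemma 1(ii) and let $\gamma\downarrow0$.

*The class KZ.* Define $H_k,H_k^\pm$ from the $N$ points of the Poisson table. Then $\ell_h=\sum_k\rho_kH_k$. By (2) these statistics are orthogonal, with $\|H_k\|_R^2=\lambda$ and $\|H_k^\pm\|_R^2=2\lambda^2$.

Let $1+c(\eta)=(1+\eta f_k)(1+\eta g_k)$. As $\eta\to0$, the quotient $(L_{c(\eta)}+L_{c(-\eta)}-2)/(2\eta^2)$ tends to $H_k+H_k^+$. It is dominated by $C^N$, so the convergence holds in $L^2(R)$ and the limit belongs to $\mathcal K_{KZ}$. Write $\ell_h=\xi+s^*$, where
$$\xi=\frac{\sum_k\rho_k(H_k+H_k^+)}{1+2\lambda}\in\mathcal K_{KZ},\qquad s^*=\frac{\sum_k\rho_k(2\lambda H_k-H_k^+)}{1+2\lambda}.$$
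These two terms are orthogonal.

For $c\in\mathcal N_{UV}$, the measure $r(1+c)$ is $w=1+\langle c,1\rangle$ times a product law. Let $\mu_k,\nu_k$ be the means of $f_k,g_k$ under that law. By (3),
$$E_{R_c}s^*=\frac{\lambda^2}{1+2\lambda}\sum_k\rho_k\Big\{2w\mu_k\nu_k-\tfrac12w^2(\mu_k+\nu_k)^2\Big\}. \tag{16}$$
This is nonpositive when $w=1$. Hence $\xi$ is the projection of $\ell_h$ onto $\mathcal K_{KZ}$, and
$$D_{KZ}^2=\|s^*\|_R^2=\frac{2\lambda^2\delta^2}{1+2\lambda}.$$

For attainment, repeat the construction used for UV with a fixed $\lambda'<\lambda$ in place of $\lambda_K$, taking $s$ from Lemma 6 at intensity $\lambda'$. At that intensity the null parameters lie in $\mathcal N_{KZ}$ and the alternative has $c=h/\sqrt n$. We let $\gamma\downarrow0$ and $\lambda'\uparrow\lambda$, using the continuity of the last display in $\lambda$. ∎

We have no closed form for (13), but its position among the other efficiencies can be described precisely.

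**Theorem 7.** *(i) For all $\lambda,r,h$,*
$$e_{CP}<e_{CV}<e_{UV}<e_{KZ}<e_{CR},\qquad e_{UV}\ge\frac\lambda{1+\lambda}.$$

*(ii) As $\lambda\to\infty$, the loss per stratum $\lambda(1-e)$ tends to $1$ for CP and to $1/2$ for CV, UV and KZ.*

*(iii) If $r$ is uniform on a $2\times2$ table, then, as $\lambda\to0$,*
$$\lambda^{-1}(e_{CP},e_{CV},e_{UV},e_{KZ})\to\big(\tfrac12,\tfrac23,1,2\big).$$

*Proof.* (i) The first inequality follows from $N/(2N-1)<1$ for $N\ge2$, and $e_{KZ}<1$ is clear. Expression (16) is positive when $0<w<1$, $\mu_1=\nu_1\ne0$ and the other means vanish. Adding a small multiple of the corresponding $L_c-1$ to $\xi$ reduces the distance to $\ell_h$. Hence $e_{UV}<e_{KZ}$.

Call a centred $s\in L^2(R)$ *feasible* if $E_{R_c}s\le0$ for all $c\in\mathcal N_{UV}$. For such $s$ and any $\xi'\in\mathcal K_{UV}$,
$$\|\ell_h-\xi'\|_R^2\ge2E_Rs(\ell_h-\xi')-\|s\|_R^2\ge 2E_Rs\ell_h-\|s\|_R^2.$$
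Therefore
$$D_{UV}^2\ge2E_Rs\ell_h-\|s\|_R^2. \tag{17}$$

For a function $a(x,y)$, put $\Psi_a=\ell_a^2-\sum a(x,y)^2N_{xy}$. Then $E_{R_c}\Psi_a=\lambda^2\langle c,a\rangle^2$. Substituting $c=\eta b$ and using $L_{\eta b}=1+\eta\ell_b+\eta^2\Psi_b/2+O(\eta^3)$ in $L^2(R)$, we get
$$E_R\Psi_a\ell_b=0,\qquad E_R\Psi_a\Psi_b=2\lambda^2\langle a,b\rangle^2.$$

To prove $e_{CV}<e_{UV}$, let $s_0$ be the statistic (5) with $\tau=0$ and $m=N$. It is feasible by (6), and $E_Rs_0\ell_h=\|s_0\|_R^2=\lambda\delta^2e_{CV}$. Moreover,
$$\xi_0:=\ell_h-s_0=\frac{\sum_k\rho_k(H_k+H_k^+)}{2N-1}.$$
For $\eta>0$ the statistic $s_0-\eta\Psi_{1+h}$ is also feasible, so (17) gives
$$D_{UV}^2\ge\lambda\delta^2e_{CV}-2\eta E_R\xi_0\Psi_{1+h}-O(\eta^2).$$
We have
$$\Psi_{1+h}=\{(N-\lambda)^2-N\}+2(N-1-\lambda)\ell_h+\sum_{i\ne j}h(X_i,Y_i)h(X_j,Y_j).$$
Given $N$, the variable $\xi_0$ is orthogonal to the first and last terms, and $E_R(\xi_0\ell_h\mid N)=\delta^2N/(2N-1)$. Thus
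$$E_R\xi_0\Psi_{1+h}=2\lambda\delta^2E_R\frac{N-\lambda}{2N+1}<0,$$
because the last expectation is the covariance of $N$ with a strictly decreasing function of $N$. A small $\eta$ gives the strict inequality.

For the explicit lower bound, take
$$s=\ell_h-\frac1{4\lambda}\Big(\sum_k\rho_k\Psi_{f_k+g_k}+\delta\,\Psi_{1-h/\delta}\Big).$$
In the notation of (16), put $\theta=\sum_k\rho_k\mu_k\nu_k$. The inequality $(a+b)^2\ge4ab$ gives
$$\frac{E_{R_c}s}\lambda=w\theta-\frac{w^2}4\sum_k\rho_k(\mu_k+\nu_k)^2-\frac\delta4\Big(1-w+\frac{w\theta}\delta\Big)^2\le w\theta-w^2\theta-(1-w)w\theta=0.$$
So $s$ is feasible. The functions $f_k+g_k$ and $1-h/\delta$ are orthogonal with squared norm $2$. Hence $\|s\|_R^2=(\lambda+1)\delta^2$ and $E_Rs\ell_h=\lambda\delta^2$. Applying (17) to $\lambda s/(1+\lambda)$ yields $e_{UV}\ge\lambda/(1+\lambda)$.

(ii) The limits for CP and KZ are immediate, and the limit for CV follows by Laplace's method. Part (i) then gives the limit for UV.

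(iii) By Theorem 5 and part (i), only an upper bound for $e_{UV}$ is needed. The efficiency does not depend on the scale of $h$, so let $h=fg$ with $f,g\in\{-1,1\}$. The functions $c_\pm=\frac12(1\pm f)(1\pm g)-1$ belong to $\mathcal N_{UV}$, are orthonormal, and satisfy $1+c_++c_-=h$. By (14) and (15), the element $\ell_1+(L_{c_+}-1)+(L_{c_-}-1)$ of $\mathcal K_{UV}$ lies at squared distance $2(e^\lambda-1-\lambda)$ from $\ell_h$. Therefore
$$e_{UV}\le\frac{2(e^\lambda-1-\lambda)}\lambda=\lambda+O(\lambda^2).\qquad∎$$

**Remark 4.** The following picture explains why the law of the ancillary variable $Z$ matters. Given $\mathbf Z$, a null law can imitate dependence perfectly in every stratum of size one. In an independent sample, the null law is fixed before the sizes are drawn, and the imitation shows up as overdispersion in the larger strata. It can be partly hidden by making the imitating strata less probable, as $c_\pm$ do. Knowledge of the law of $Z$ rules this out.

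## 5 Numerical comparison

Table 1 evaluates the formulas of Section 4. For binary $X$ and $Y$, the mean number of observations per cell, denoted by `frac` in [8], equals $\lambda/4$.

| $\lambda$ | `frac` | $e_{CP}$ | $e_{CV}$ | lower bound for $e_{UV}$ | $e_{KZ}$ |
|---|---|---|---|---|---|
| 0.5 | 0.125 | 0.213 | 0.275 | 0.333 | 0.500 |
| 1 | 0.25 | 0.368 | 0.462 | 0.500 | 0.667 |
| 2 | 0.5 | 0.568 | 0.680 | 0.680 | 0.800 |
| 4 | 1 | 0.755 | 0.849 | 0.849 | 0.889 |
| 8 | 2 | 0.875 | 0.932 | 0.932 | 0.941 |
| 20 | 5 | 0.950 | 0.974 | 0.974 | 0.976 |

*Table 1. Limiting efficiencies relative to CR. The lower bound for $e_{UV}$ is $\max\{e_{CV},\lambda/(1+\lambda)\}$.*

For example, take `frac` $=0.5$, $\alpha=0.05$ and an alternative at which the CR envelope is $0.90$. The envelopes of CP, CV and KZ are then about $0.71$, $0.78$ and $0.83$.

These figures are limits for tests directed at a given pattern of dependence. They do not describe omnibus tests such as those simulated in [8] with $K=16$. The constants in (8) have not been optimised, and the rule will be conservative for moderate $K$.

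We draw three conclusions.

- Only part of the advantage of CR over CP requires trust in $P_{X|Z}$. As $\lambda$ grows, this part tends to one half.
- Given $\mathbf Z$, the remaining part can be recovered by an exactly valid test if the working margins are accurate enough. Formula (9) gives the precise trade-off.
- In sparse tables, conditioning on $\mathbf Z$ and ignorance of the law of $Z$ each cause a further loss of power.

## Appendix

We prove in turn Lemmas 1, 4 and 6.

*Proof of Lemma 1.* Put $\sigma^2=\operatorname{Var}S$. We have $\sigma^2\le EV$ and $\operatorname{Var}V\le\sum_zES_z^4\le M^2EV$.

(i) Suppose first that $\sigma\le2M/\varepsilon$. Since $\zeta_{\alpha-2\varepsilon}>0$ and $ES\le0$, event (8) implies $S-ES>2M/(\varepsilon\sqrt\alpha)$. By Chebyshev's inequality this has probability at most $\alpha$.

Suppose now that $\sigma>2M/\varepsilon$. The Berry–Esseen theorem bounds the Kolmogorov distance between $(S-ES)/\sigma$ and $N(0,1)$ by $\sigma^{-3}\sum_zE|S_z-ES_z|^3\le2M/\sigma<\varepsilon$. Hence $P(S>\zeta_{\alpha-2\varepsilon}\sigma)\le\alpha-\varepsilon$. The event $\sqrt V+M/\sqrt\varepsilon<\sigma$ implies $EV-V\ge M\sqrt{EV/\varepsilon}$, so by Chebyshev's inequality it has probability at most $\varepsilon$. Event (8) is contained in the union of these two events.

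(ii) We have $V\to\Lambda$ in probability, so the right-hand side of (8) tends to $\zeta_\alpha\sqrt\Lambda$ in probability. By the Berry–Esseen bound above, $S-ES$ converges in law to $N(0,\Lambda)$. Together with $\liminf ES\ge\Lambda$, this proves the claim. ∎

*Proof of Lemma 4.* The variables $A_z,B_z$ are centred under $R$. Pass to a subsequence along which the covariance matrix of $(\sum A_z,\sum B_z)$ converges. By the Lindeberg conditions, this pair converges in law to a centred normal vector $(U_1,U_2)$. The same conditions give $\max_z|A_z|\to0$ and $\sum A_z^2\to\operatorname{Var}U_1$ in probability, and likewise for $B_z$.

Expanding the logarithms, we find that $(dP/dR,dQ/dR)$ converges in law to $(F_1,F_2)$, where $F_i=\exp(U_i-\frac12\operatorname{Var}U_i)$. The likelihood ratios are uniformly integrable, since $E_R(dP/dR)^2=\prod_z(1+\|A_z\|_R^2)$ is bounded, and similarly for $Q$. For every $t>0$,
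$$E_P\varphi\le t\alpha+E_R\Big(\frac{dP}{dR}-t\frac{dQ}{dR}\Big)_+\longrightarrow t\alpha+E(F_1-tF_2)_+.$$
The densities $F_1,F_2$ define a Gaussian shift problem with squared distance $\operatorname{Var}(U_1-U_2)$. When $t$ is its Neyman–Pearson critical value, the limit equals $G(\operatorname{Var}(U_1-U_2))$. ∎

*Proof of Lemma 6.* For $j\ge1$, let $\mathcal F_j$ be the finite $\sigma$-field generated by the variables $\min(N_{xy},j)$ and the parities of the $N_{xy}$. Let $E_j$ denote conditional expectation given $\mathcal F_j$ under $R$. Then $E_j\psi\to\psi$ in $L^2(R)$ for every $\psi\in L^2(R)$.

Let $\xi_j$ be the projection of $E_j\ell_h$ onto the closed convex cone generated by $\{E_jL_c-1:c\in\mathcal N_\bullet\}$, and put $s_j=E_j\ell_h-\xi_j$. This function is centred and $\mathcal F_j$-measurable, hence bounded. The properties of projection onto a cone give
$$E_{R_c}s_j\le0\quad(c\in\mathcal N_\bullet),\qquad E_Rs_j\ell_h=\|s_j\|_R^2,\qquad\|\xi_j\|_R\le\|\ell_h\|_R.$$
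Along a subsequence, $\xi_j$ converges weakly to some centred $\xi$, and $\liminf\|s_j\|_R\ge\|\ell_h-\xi\|_R$. It therefore suffices to show that $\xi\in\mathcal K_\bullet$.

Choose finitely supported nonnegative measures $W_j$ on $\mathcal N_\bullet$ such that $\tilde\xi_j=\int(E_jL_c-1)\,dW_j$ is within $1/j$ of $\xi_j$. Fix a cell $(x,y)$ and write $\beta=\lambda r(x,y)$. The bounded $\mathcal F_1$-measurable functions
$$e^{\beta}\mathbb I(N_{xy}=0)-1,\qquad e^{2\beta}(-1)^{N_{xy}}-2e^{\beta}\mathbb I(N_{xy}=0)+1$$
have $R_c$-expectations $e^{-\beta c(x,y)}-1$ and $(e^{-\beta c(x,y)}-1)^2$. Taking inner products with $\tilde\xi_j$, we see that the integrals of both expressions with respect to $W_j$ are bounded in $j$.

The second bound, summed over the cells, shows that $\int\min(\|c\|^2,1)\,dW_j$ is bounded. The first expression is uniformly bounded, since $c\ge-1$, and equals $-\beta c(x,y)+O(\|c\|^2)$ on bounded sets. So $\int_{\|c\|\le T}c\,dW_j$ is bounded in $j$ for every integer $T\ge1$. By (15), the functions
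$$\xi_j^T=\int_{\|c\|\le T}(L_c-1)\,dW_j\in\mathcal K_\bullet$$
are then bounded in $L^2(R)$ for each $T$.

Along a diagonal subsequence, for every $T$, the functions $\xi_j^T$ converge weakly to some $\xi^T$ and the numbers $W_j(\|c\|>T)$ converge to some $w_T$. Closed convex sets are weakly closed, so $\xi^T\in\mathcal K_\bullet$. Also $E_j\xi_j^T\to\xi^T$ weakly, because $E_j$ is self-adjoint and converges strongly to the identity. Hence
$$\int_{\|c\|>T}E_jL_c\,dW_j\longrightarrow y_T:=\xi-\xi^T+w_T$$
weakly in $L^2(R)$. The convergence is also pointwise, since every table has positive probability. In particular, $0\le y_T\le y_1\in L^2(R)$.

At a fixed table, $E_jL_c=L_c$ for all $c$ once $j$ exceeds all its entries. At that table, $L_c\to0$ as $\|c\|\to\infty$ with $c\ge-1$. Since the masses $W_j(\|c\|>1)$ are bounded, $y_T\to0$ pointwise as $T\to\infty$. Dominated convergence gives $y_T\to0$ in $L^2(R)$, and so $w_T=E_Ry_T\to0$. Thus $\xi^T\to\xi$ in $L^2(R)$, which proves that $\xi\in\mathcal K_\bullet$. ∎
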